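\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\title{Unspecific reinforcement costs only a delay:\\
learning curves of large perceptrons with Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pupil classifies $L$ patterns and is then told only how many of its answers disagree with a teacher perceptron. We study the price of this unspecific feedback for $\alpha N$ independent Gaussian patterns in dimension $N\to\infty$. For every fixed $L$, a two step Hebb rule which replays stored patterns, and always answers with its current weights, comes arbitrarily close to a generalization error of at most $1/(\sqrt2(\alpha-2L))$ when $\alpha>2L$. For $\alpha\gg L$ its error is asymptotic to $0.442/\alpha$, the Bayes optimum of fully supervised learning. For long periods ($L\to\infty$ after $N\to\infty$) and a uniformly random teacher, we find in closed form the optimal learning curve over all pupils, whatever their memory, computing power and answering strategy. It reaches zero at $\alpha/L=2$, and the same Hebb rule attains it at all times. In this limit exploration gains nothing.
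\end{abstract}

\section{Introduction}

A learner is often judged on a whole series of decisions, without being told which of them were wrong. This raises two questions: how much is lost by not knowing where the errors were, and whether a Hebbian mechanism can recover what remains.

K\"uhn and Stamatescu \cite{ks} posed the problem for a perceptron which receives only its average error over periods of $L$ patterns. Their association--reinforcement (AR) Hebb rule can reach perfect generalization. With $\alpha$ patterns per weight, however, its error decays at best like $\alpha^{-1/2}$ when $L>1$, and for some parameters it is trapped in a state of poor generalization. Later work treated structured patterns, committee machines and other rewards \cite{bks,ks2}, and on-line policy gradient rules with tuned learning rates \cite{patel}. These studies follow particular rules, and leave open what the feedback itself permits. The natural benchmark is supervised learning, where the optimal error is asymptotic to $0.442/\alpha$ \cite{oh,barbier}.

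We show, for Gaussian patterns and in the thermodynamic limit, that the price of unspecificity is additive. A Hebb rule with replay approaches error $\eps$ with at most $2L+1/(\sqrt2\,\eps)$ patterns per weight, and for $\alpha\gg L$ it has the supervised constant $0.442$. No pupil can reduce the coefficient $2$ for large $L$. In the limit of long periods we obtain the whole optimal learning curve and the least possible number of wrong answers.

If the answers are fixed in advance, the problem becomes learning from label proportions. Sample bounds up to constant or logarithmic factors are known there for Gaussian halfspaces \cite{bsr} and for general classes \cite{busa}. At fixed $L$ that passive problem is also a sequence single-index model, for which Troiani et al.\ \cite{troiani} give a variational formula and a message passing algorithm. This is the closest earlier work. It does not determine the dependence on $L$ for error counts, and it requires independent observations. A pupil chooses its answers from everything it has seen, so its observations are dependent, and our lower bound must hold for every such choice. Optimality of greedy behaviour in high dimension was recently shown for Gaussian bandits \cite{szb}.

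Several of our tools are borrowed. The rule is a form of generalized approximate message passing \cite{rangan}, with a modulated Hebb term in the spirit of \cite{kc}. Its analysis uses Gaussian conditioning \cite{bolt,bm} and orthogonal increments as in \cite{mont}. The lower bound uses the Hamilton--Jacobi view of inference \cite{mourrat}, a Gaussian side channel \cite{eam}, and comparison for monotone difference schemes \cite{cl}. We apply the comparison to each realization of the learning history, which removes the need for independent observations.

Section 2 defines the model and the rule, and section 3 states the results. Section 4 analyses the rule, section 5 treats arbitrary pupils, and section 6 discusses the outcome.

\section{A learning rule with replay}

The teacher is a vector $B\in\R^N$, of which only the direction matters. Period $q$ consists of $L$ patterns $\xi^{(q,l)}$. All patterns are independent standard Gaussian vectors in $\R^N$. The correct answers are $t^{(q,l)}=\sign(B\cdot\xi^{(q,l)})$, with $\sign 0=1$. The pupil gives answers $s^{(q,l)}=\pm1$ and then receives
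\[
e_q=\frac1{2L}\sum_{l=1}^L|t^{(q,l)}-s^{(q,l)}|.
\]
An \emph{arbitrary pupil} may choose its answers as any measurable function of the past, of all $L$ current patterns and of a random seed. It may use any classifier for prediction. The generalization error $\eps_g$ is the probability that this classifier disagrees with the teacher on a fresh pattern. For a perceptron $J$ it is the angle between $J$ and $B$, divided by $\pi$. We put $\kappa=\alpha/L$, and ``at time $\alpha$'' means after $\lfloor\kappa N\rfloor$ periods.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $v(u)=\Phi(u)\Phi(-u)$. For $0\le Q<1$ define
\begin{equation}\label{G}
G_L(Q)=\E\,\frac{\sum_{l=1}^L\phi(u_l)^2}{\sum_{l=1}^Lv(u_l)},\qquad
u_l\ \text{independent}\ \mathcal N\Big(0,\frac Q{1-Q}\Big).
\end{equation}
A \emph{schedule} is a finite sequence $0<\kappa_1\le\dots\le\kappa_K$, independent of $N$. It determines constants by $\Gamma_0=0$ and
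\begin{equation}\label{rec}
\sigma_k^2=1-Q_k=\frac1{1+\Gamma_k},\qquad
\Gamma_k=\frac{\kappa_k\,G_L(Q_{k-1})}{\sigma_{k-1}^2}.
\end{equation}
Our pupil starts from $J_0=0$. Before sweep $k$ it goes through the periods $q\le\kappa_kN$ which it has not yet seen, answers $s=\sign(J_{k-1}\cdot\xi)$, and stores the patterns, the answers and $e_q$. Each stored pattern carries a number $f^{(q,l)}$, its \emph{credit}, which is zero until the pattern is first replayed. Sweep $k$ has two steps.

\begin{itemize}
\item[I.] \emph{Association.} For each stored pattern compute
\begin{equation}\label{field}
h_{k-1}^{(q,l)}=J_{k-1}\cdot\xi^{(q,l)}-\sigma_{k-1}^2f_{k-1}^{(q,l)},\qquad
u^{(q,l)}=h_{k-1}^{(q,l)}/\sigma_{k-1}.
\end{equation}
For each stored period form the Hebb term $A_q=\sum_l\phi(u^{(q,l)})s^{(q,l)}\xi^{(q,l)}$ and the numbers
\[
\lambda_q=\frac1L\sum_l\Phi(-s^{(q,l)}u^{(q,l)}),\qquad
a_q=\frac{L}{\sigma_{k-1}\sum_lv(u^{(q,l)})}.
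\]
\item[II.] \emph{Reinforcement.} Set
\begin{equation}\label{rule}
\begin{aligned}
J_k&=\sigma_k^2\Big[\Gamma_kJ_{k-1}+\frac1N\sum_{q\le\kappa_kN}a_q(\lambda_q-e_q)A_q\Big],\\
f_k^{(q,l)}&=a_q(\lambda_q-e_q)\,\phi(u^{(q,l)})\,s^{(q,l)}.
\end{aligned}
\end{equation}
\end{itemize}

\noindent Three comments relate this to the AR-Hebb rule.
\begin{itemize}
\item[a)] The net update in \cite{ks} is proportional to $(\lambda-e_q)\sum_ls^{(q,l)}\xi^{(q,l)}$, with a constant $\lambda$. Here $\lambda_q$ is the error rate which the pupil now expects for the answers it gave. The factor $\phi$ favours the patterns about which it is in doubt.
\item[b)] The subtraction in (\ref{field}) removes the contribution which a pattern made to its own field in the previous sweep.
\item[c)] The pupil is deterministic and never explores. The number of sweeps does not depend on $N$, so the number of arithmetic operations is linear in the size of the data.
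\end{itemize}

\section{Results}

The function $\phi^2/v$ is bounded, integrable and zero at infinity, and $G_L(Q)\le L\,\E[\phi(u_1)^2/v(u_1)]$. Thus $G_L$ is continuous, $G_L(0)=2/\pi$, and $G_L(Q)\to0$ as $Q\to1$. The equation
\begin{equation}\label{fix}
Q=\frac\alpha L\,G_L(Q)
\end{equation}
therefore has a smallest solution $Q\in[0,1)$. For this solution put $\eps_L(\alpha)=\pi^{-1}\arccos\sqrt Q$. This is a nonincreasing function of $\alpha$.

The function $\theta\cos\theta\cot(\theta/2)$ decreases strictly from $2$ to $0$ on $(0,\pi/2]$. Define the curve $\eps_\infty(\kappa)$ for $0\le\kappa<2$ by
\begin{equation}\label{curve}
\kappa=\theta\cos\theta\,\cot\frac\theta2,\qquad
\eps_\infty=\frac1\pi\arccos\sqrt{\cos\theta},
\end{equation}
and put $\eps_\infty(\kappa)=0$ for $\kappa\ge2$. Finally let
\[
c_*=\sqrt{\frac2\pi}\,\Big(\int_\R\frac{\phi(u)^2}{v(u)}\,du\Big)^{-1}\approx0.442 .
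\]

\begin{theorem}[The rule]\label{t1}
Fix $L\ge1$, times $0<\alpha_1<\dots<\alpha_r$ and $\eta>0$. There is a schedule such that, for Gaussian patterns and any teacher, the following holds with probability tending to one as $N\to\infty$. At each time $\alpha_j$ the rule has $\eps_g\le\eps_L(\alpha_j)+\eta$, and it has given at most $N(\int_0^{\alpha_j}\eps_L(\alpha)\,d\alpha+\eta)$ wrong answers. Moreover:
\begin{itemize}
\item[(i)] for all $L$ and all $\alpha>2L$,
\[
\eps_L(\alpha)\le\frac1{\sqrt2\,(\alpha-2L)};
\]
\item[(ii)] $\alpha\,\eps_L(\alpha)\to c_*$ as $\alpha/L\to\infty$, uniformly in $L$;
\item[(iii)] $\limsup_{L\to\infty}\eps_L(\kappa L)\le\eps_\infty(\kappa)$ for every $\kappa>0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Optimality]\label{t2}
Let the patterns be Gaussian and the direction of the teacher uniformly random. Let $\eps_L^{\rm opt}(\alpha)=\liminf_{N\to\infty}\inf\E\eps_g$, the infimum being over arbitrary pupils at time $\alpha$.
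\begin{itemize}
\item[(a)] For every $\kappa>0$, $\ \lim_{L\to\infty}\eps_L^{\rm opt}(\kappa L)=\eps_\infty(\kappa)$.
\item[(b)] $\alpha\,\eps_L^{\rm opt}(\alpha)\to c_*$ as $\alpha/L\to\infty$, uniformly in $L$.
\item[(c)] Let $W_{N,L}(\kappa)$ be the least expected number of wrong answers of an arbitrary pupil in the first $\lfloor\kappa N\rfloor$ periods. Then
\[
\lim_{L\to\infty}\liminf_{N\to\infty}\frac{W_{N,L}(\kappa)}{NL}=\int_0^\kappa\eps_\infty(\kappa')\,d\kappa' .
\]
\end{itemize}
All three statements also hold with $\limsup_{N\to\infty}$ in place of $\liminf_{N\to\infty}$.
\end{theorem}

For $\kappa\ge2$ the integral in (c) is numerically $0.420$. The lower bound in (b) is the known supervised one \cite{oh,barbier}. What is new in (b) is that error counts suffice to attain it.

The theorems can also be read as a statement about training time. Let $\alpha^{\rm opt}$ be the infimum of the times at which $\eps_L^{\rm opt}\le\eps$. Then
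\begin{equation}\label{sample}
\alpha^{\rm opt}\le2L+\frac1{\sqrt2\,\eps},\qquad\text{and as }\eps\to0,\quad
\alpha^{\rm opt}\sim\begin{cases}2L&\text{if }L\eps\to\infty,\\ c_*/\eps&\text{if }L\eps\to0.\end{cases}
\end{equation}

\section{Macroscopic analysis of the rule}

In this section $|B|=1$, and limits are in probability as $N\to\infty$.

\begin{lemma}\label{se}
For every schedule, $Q_0<Q_1<\dots<Q_K$. Moreover $J_k\cdot B\to Q_k$ and $|J_k|^2\to Q_k$.
\end{lemma}

\begin{proof}
Let $X$ be the $n\times N$ matrix whose rows are all $n=L\lfloor\kappa_KN\rfloor$ patterns. Its operator norm is $O(\sqrt N)$ with probability tending to one. Put $z=XB$, and write $\langle x,y\rangle=x\cdot y/N$ on $\R^n$. Extend $f_k$ by zero to the patterns not yet seen, and let $T_k=J_k/\sigma_k^2$. The rule reads
\begin{equation}\label{amp}
T_k=\Gamma_kJ_{k-1}+X^\top f_k/N,\qquad h_k/\sigma_k^2=XT_k-f_k .
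\end{equation}
A pattern first replayed in sweep $j$ was answered with the sign of its entry in $h_{j-1}$. Hence $f_k$ is a function of $z,h_1,\dots,h_{k-1}$, computed separately in each period.

We reveal the products $XB,\ X^\top f_1,\ XJ_1,\ X^\top f_2,\dots$ in this order. Each vector being multiplied is determined by the earlier products. We use the Gaussian conditioning lemma \cite{bolt,bm} in the following form. If $X$ has been revealed on a subspace $U$ and $X^\top$ on a subspace $V$, then conditionally $P_V^\perp XP_U^\perp$ has the law of $P_V^\perp\tilde XP_U^\perp$, where $\tilde X$ is an independent copy of $X$.

We prove two statements by induction on $k$. Both are trivial for $k=0$.
\begin{itemize}
\item[(A)] $\Gamma_0<\dots<\Gamma_k$, and for $i,j\le k$ we have $J_i\cdot B\to Q_i$ and $J_i\cdot J_j\to Q_{\min(i,j)}$.
\item[(B)] On an enlarged probability space there are standard Gaussian vectors $g_1,\dots,g_k$, independent of each other and of $z$, such that for $j\le k$
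\[
|h_j-\bar h_j|=o(\sqrt N),\qquad
\bar h_j=\sigma_j^2\Big(\Gamma_jz+\sum_{i\le j}\sqrt{\Gamma_i-\Gamma_{i-1}}\,g_i\Big).
\]
\end{itemize}

\emph{The credits.} A covariance computation shows that each coordinate of $(\bar h_1,\dots,\bar h_k,z)$ is a Brownian motion sampled at the times $Q_1,\dots,Q_k,1$. The credits in one period are almost everywhere continuous functions of these variables. They grow at most linearly, because $\phi(u)/v(u)\le C(1+|u|)$. By (B) and the law of large numbers, within each group of periods first replayed together, the empirical law of $(z,h_1,\dots,h_k)$ converges weakly and with second moments. So inner products among $z$, the $h_j$ and $f_1,\dots,f_{k+1}$ converge to their expected values computed with $\bar h$ in place of $h$.

To find these values, take a period replayed in sweep $i\le k+1$ and condition on $\bar h_1,\dots,\bar h_{i-1}$. The answers are then fixed, and $z=\bar h_{i-1}+\sigma_{i-1}\omega$ with $\omega$ standard Gaussian. The $L$ error indicators are independent. The $l$-th has mean $\Phi(-s_lu_l)$, variance $v(u_l)$, and covariance $-s_l\phi(u_l)$ with $\omega_l$. Comparison with (\ref{rule}) shows that
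\begin{equation}\label{proj}
f_i\ \text{is the orthogonal projection of}\ \frac{z-\bar h_{i-1}}{\sigma_{i-1}^2}\ \text{on the affine functions of}\ e_q .
\end{equation}
In particular $f_i$ has conditional mean zero. By (\ref{G}) and (\ref{rec}), $\langle f_i,f_i\rangle\to\Gamma_i$ and $\langle f_i,z-h_{i-1}\rangle\to\sigma_{i-1}^2\Gamma_i$.

For $i-1\le j\le k$ the Brownian bridge formula gives
\[
\E[z-\bar h_j\mid z,\bar h_1,\dots,\bar h_{i-1}]=\frac{\sigma_j^2}{\sigma_{i-1}^2}(z-\bar h_{i-1}),
\]
so $\langle f_i,z-h_j\rangle\to\sigma_j^2\Gamma_i$. Given $\bar h_1,\dots,\bar h_j$, the credit $f_i$ is itself affine in $e_q$. Applying (\ref{proj}) to $f_{j+1}$, we get $\langle f_i,f_{j+1}\rangle\to\Gamma_i$. With (A), these relations can be written as
\begin{equation}\label{ip}
\begin{gathered}
\langle f_i,f_{i'}\rangle\to\Gamma_{\min(i,i')},\qquad
\langle f_i,z\rangle=\Gamma_i(B-J_{i-1})\cdot B+o(1),\\
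\langle f_i,h_j\rangle=\Gamma_i(B-J_{i-1})\cdot J_j+o(1),
\end{gathered}
\end{equation}
for $1\le i,i'\le k+1$ and $j\le k$.

Put $d=f_{k+1}-f_k$ and $\Delta=\Gamma_{k+1}-\Gamma_k$. Then $\langle d,f_i\rangle\to0$ for $i\le k$, and $\langle d,d\rangle\to\Delta$. We claim that $\Delta>0$. For $k=0$ we have $\Delta=2\kappa_1/\pi$. For $k\ge1$, condition on $z,\bar h_1,\dots,\bar h_{k-1}$ in a period $q\le\kappa_1N$. Then $f_k$ is fixed, while $\bar h_k$ is a nondegenerate Gaussian vector. The credit $f_{k+1}$ is a continuous function of $\bar h_k$. It is not identically zero, and it tends to zero along $\bar h_k=c\,\sign z$ as $c\to\infty$. It is therefore not constant, and $\Delta>0$.

\emph{The weights.} Let $U={\rm span}(B,J_1,\dots,J_k)$ and $V={\rm span}(f_1,\dots,f_k)$. The limiting Gram matrices of $(B,J_1,\dots,J_k)$ and of $(f_1,\dots,f_{k+1})$ are nonsingular. Projections on these families are thus determined, up to negligible errors, by the limits of the inner products. From $XB=z$, $XJ_j=h_j+\sigma_j^2f_j$ and (\ref{ip}) we get
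\[
P_UX^\top d/N=\Gamma_{k+1}(B-J_k)-\Gamma_k(B-J_{k-1})+o(1),
\]
where the term with $\Gamma_k$ is absent for $k=0$. Let $w=P_U^\perp X^\top d/N$. By (\ref{amp}), $X^\top V\subset U$, so $w=P_U^\perp X^\top P_V^\perp d/N$. The conditioning lemma gives $|w|^2\to\Delta$. Hence
\begin{equation}\label{inc}
T_{k+1}=T_k+\Delta B+w+o(1),\qquad w\perp U,\qquad|w|^2\to\Delta .
\end{equation}
It follows that $T_{k+1}\cdot B\to\Gamma_{k+1}$ and $T_i\cdot T_{k+1}\to\Gamma_i(1+\Gamma_{k+1})$ for $i\le k+1$. This is (A) for $k+1$.

\emph{The fields.} Once $X^\top f_{k+1}$ is revealed, $w$ is known. The inner product $\langle f_i,Xw\rangle=w\cdot X^\top f_i/N$ equals $0$ for $i\le k$ and $|w|^2$ for $i=k+1$. These numbers have the same limits as $\langle f_i,d\rangle$. So the projection of $Xw$ on ${\rm span}(f_1,\dots,f_{k+1})$ is $d+o(\sqrt N)$. By the conditioning lemma the remaining part is $|w|g_{k+1}+o(\sqrt N)$, with a fresh standard Gaussian vector $g_{k+1}$. Multiplying (\ref{inc}) by $X$ and using (\ref{amp}), we find
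\[
h_{k+1}/\sigma_{k+1}^2=h_k/\sigma_k^2+\Delta z+\sqrt\Delta\,g_{k+1}+o(\sqrt N).
\]
This is (B) for $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{se}, the error after sweep $k$ tends to $\pi^{-1}\arccos\sqrt{Q_k}$. Suppose that any schedule is continued by repeating one value $\kappa=\alpha/L$. The $Q_k$ increase, and by (\ref{rec}) their limit is either $1$ or a solution of (\ref{fix}). Finitely many repetitions therefore bring the limiting error below $\eps_L(\alpha)+\eta'$, for any $\eta'>0$.

Do this at every point of a fine grid containing the $\alpha_j$. Between grid points the weights are fixed and the patterns are fresh, so the fraction of wrong answers tends to the current error. The Riemann sums of the monotone function $\eps_L$ converge to its integral. This proves the first assertion.

Now let $Q=\cos\theta$ be \emph{any} solution of (\ref{fix}). Put $\eps=\pi^{-1}\arccos\sqrt Q$ and $\sigma=\sqrt{1-Q}=\sin\pi\eps$. For $u\sim\mathcal N(0,Q/(1-Q))$,
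\begin{equation}\label{ab}
\E\phi(u)^2=\frac{\tan(\theta/2)}{2\pi},\qquad b:=\E v(u)=\frac\theta{2\pi}.
\end{equation}
The first formula is a Gaussian integral. The second is the probability that two standard normal variables of correlation $Q$ have signs $(+,-)$. Jensen's inequality in $u_2,\dots,u_L$ gives the first bound in
\begin{equation}\label{sand}
\E\frac{\phi(u)^2}{v(u)+Lb}\le\frac{G_L(Q)}L\le\E\frac{\phi(u)^2}{v(u)} .
\end{equation}
Since $v\le1/4$, equations (\ref{fix}), (\ref{ab}) and (\ref{sand}) imply
\begin{equation}\label{add}
\alpha\le\Big(L\theta+\frac\pi2\Big)\cos\theta\,\cot\frac\theta2 .
\end{equation}
Here $\theta\cos\theta\cot(\theta/2)\le2$, and
\[
\cos\theta\cot\frac\theta2=Q\sqrt{\frac{1+Q}{1-Q}}\le\sqrt2\cot\pi\eps\le\frac{\sqrt2}{\pi\eps}.
\]
This proves (i). If $\alpha=\kappa L$ and $L\to\infty$, then by (\ref{add}) every positive limit point of $\theta$ satisfies $\kappa\le\theta\cos\theta\cot(\theta/2)$. This proves (iii).

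If $\alpha/L\to\infty$, then $L\eps\to0$ by (i). Also $b\le\eps$, because $\cos\theta=\cos^2\pi\eps\ge\cos2\pi\eps$. So $\sigma\to0$ and $Lb\to0$. The density of $u$ is $\sigma(2\pi Q)^{-1/2}e^{-\sigma^2u^2/2Q}$. By dominated convergence both ends of (\ref{sand}) equal $(1+o(1))\,\sigma/(\pi c_*)$. Then (\ref{fix}) gives $\alpha\sigma\to\pi c_*$, which is (ii).
\end{proof}

\section{Lower bound for arbitrary pupils}

We take $B$ to be standard Gaussian in $\R^N$, so that its direction is uniform. Fix $L$ and an arbitrary pupil for each $N$. In this section $o(1)$ denotes a quantity which tends to zero in mean absolute value.

\subsection*{An observer with side information}

Imagine an observer who sees all that the pupil sees, and also the process $Y_\gamma=\gamma B+W_\gamma$. Here $W$ is an independent Brownian motion in $\R^N$. The pupil has no access to $Y$. Let $\F_{q,\gamma}$ be generated by the seed, the first $q$ periods, and $Y$ up to time $\gamma$. Let $m=m_{q,\gamma}$ and $C=C_{q,\gamma}$ be the conditional mean and covariance of $B$, and put
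\[
M_{q,\gamma}=\big(1-|m|^2/N\big)_+,\qquad\chi_{q,\gamma}=\E\tr C^2/N^2 .
\]
Let $\mathcal V_q$ be the set of teachers which reproduce $e_1,\dots,e_q$ for the patterns and answers that occurred. With $\nu$ the standard Gaussian measure, define
\[
Z_{q,\gamma}=\int_{\mathcal V_q}e^{Y_\gamma\cdot x-\gamma|x|^2/2}\,\nu(dx),\qquad
\Psi_q(\gamma)=\frac\gamma2-\frac1N\log Z_{q,\gamma}.
\]
We write $\Psi(\kappa,\gamma)=\Psi_{\lfloor\kappa N\rfloor}(\gamma)$. The answers are functions of what has been observed. For every pupil, therefore, the normalized integrand of $Z$ is the posterior law of $B$. Clearly $\Psi_q$ is nondecreasing in $q$, and a Gaussian integral gives
\begin{equation}\label{init}
\Psi_0(\gamma)=\tfrac12\log(1+\gamma)+o(1).
\end{equation}

At fixed $q$, the innovation $\hat W_\gamma=Y_\gamma-\int_0^\gamma m$ is a Brownian motion. It\^o's formula gives the filtering equations $dm=C\,d\hat W$ and $d\log Z=m\cdot d\hat W+\frac12|m|^2d\gamma$. Since $\E|m|^2\le N$, they imply
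\begin{equation}\label{chi}
\int_0^\infty\chi_{q,\gamma}\,d\gamma\le\frac1N,
\end{equation}
\begin{equation}\label{dg}
\Psi_q(\gamma')-\Psi_q(\gamma)=\frac12\int_\gamma^{\gamma'}\Big(1-\frac{|m_{q,y}|^2}N\Big)dy+o(1).
\end{equation}
The last error has mean zero and variance at most $(\gamma'-\gamma)/N$. From $\E|m|^4\le3N^2$ and the Cauchy--Schwarz inequality we also have
\begin{equation}\label{mcm}
\E\,m^\top Cm/N^2\le\sqrt{3\chi}.
\end{equation}

At fixed $\gamma$, the ratio $Z_{q+1,\gamma}/Z_{q,\gamma}$ is the probability of the observed $e_{q+1}$, given $\F_{q,\gamma}$ and the new patterns. Let $H_{q,\gamma}$ be the entropy of this conditional law, averaged over the new patterns. The variables $-\log(Z_{q+1,\gamma}/Z_{q,\gamma})-H_{q,\gamma}$ are martingale differences. Their variances are bounded, since $e_{q+1}$ takes only $L+1$ values. Hence, for $q'<q''=O(N)$,
\begin{equation}\label{dq}
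\Psi_{q''}(\gamma)-\Psi_{q'}(\gamma)=\frac1N\sum_{q'\le q<q''}H_{q,\gamma}+o(1),
\end{equation}
again with an error of mean zero.

\subsection*{One more period}

For $M\in[0,1]$ and $h\in\R^L$, let $p_{M,h}$ be the law of the $L$ signs of $h_l+\sqrt M\omega_l$, with independent standard normal $\omega_l$.

\begin{lemma}\label{cav}
Let $p$ be the law of the teacher's answers to $L$ fresh patterns $\xi_l$, given $\F_{q,\gamma}$ and these patterns. Put $M=M_{q,\gamma}$, $\hat m=m/\max(|m|,\sqrt N)$ and $h_l=\hat m\cdot\xi_l$. Along any sequence with $N\to\infty$ and $\chi_{q,\gamma}\to0$, the expected total variation distance between $p$ and $p_{M,h}$ tends to zero.
\end{lemma}

\begin{proof}
Note that $|\hat m|^2=1-M$. Two centred jointly normal variables of correlation $\rho$ both have a prescribed sign with probability $k(\rho)=\frac12-\frac1{2\pi}\arccos\rho$. Let $B,B'$ be independent posterior samples. For each $\tau\in\{\pm1\}^L$, expanding the square and averaging over the patterns gives
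\[
\E\big(p(\tau)-p_{M,h}(\tau)\big)^2
=\E\Big[k\Big(\frac{B\cdot B'}{|B||B'|}\Big)^L-2k\Big(\frac{B\cdot\hat m}{|B|}\Big)^L+k(1-M)^L\Big].
\]
Both $B\cdot B'$ and $B\cdot m$ have conditional mean $|m|^2$. Their conditional variances are $\tr C^2+2m^\top Cm$ and $m^\top Cm$. Also $|B|^2/N=1+o(1)$, and hence $(|m|^2/N-1)_+=o(1)$. By (\ref{mcm}), the three arguments of $k$ differ by quantities tending to zero in probability. The claim follows because $k$ is bounded and uniformly continuous.
\end{proof}

Let $\mathcal H_M(h,s)$ be the entropy of the number of disagreements between $s\in\{\pm1\}^L$ and a sample from $p_{M,h}$. Call two functions $S^-,S^+$ on $[0,1]$ \emph{entropy bounds} if they are continuous, concave and nondecreasing, and
\[
S^-(M)\le\E\min_s\mathcal H_M(h,s),\qquad\E\max_s\mathcal H_M(h,s)\le S^+(M),
\qquad h\sim\mathcal N(0,(1-M)I_L).
\]
Necessarily $S^-(0)\le0$. Put $\mathcal E(M)=\pi^{-1}\arcsin\sqrt M$. This is the average error of the best guess, $\sign h_l$, for one sign under $p_{M,h}$. We extend $S^-$ and $\mathcal E$ continuously by constants outside $[0,1]$.

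Entropy is uniformly continuous on a finite simplex. So when $\chi_{q,\gamma}\to0$, Lemma \ref{cav} gives
\begin{equation}\label{one}
S^-(M_{q,\gamma})-o(1)\le H_{q,\gamma}\le S^+(M_{q,\gamma})+o(1),\qquad
\E\eps_g\ge\E\,\mathcal E(M_{q,\gamma})-o(1).
\end{equation}
The last bound holds for every $\F_{q,\gamma}$-measurable classifier. The errors in (\ref{one}) are bounded, so their average over $q$ or $\gamma$ vanishes whenever that of $\chi$ does. The pupil's strategy no longer appears in these bounds.

\subsection*{Comparison along the learning history}

\begin{lemma}\label{upw}
Fix $0\le\kappa'<\kappa$, $\gamma\ge0$ and $\delta>0$. Let $D=2[\Psi(\kappa,\gamma+\delta)-\Psi(\kappa,\gamma)]/\delta$. Then
\[
\Psi(\kappa,\gamma)-\Psi(\kappa',\gamma)\ge(\kappa-\kappa')\,S^-(D)-o(1).
\]
Moreover, after $\lfloor\kappa'N\rfloor$ periods the pupil has $\E\eps_g\ge\E\,\mathcal E(D)-o(1)$.
\end{lemma}

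\begin{proof}
Let $P=\lfloor\kappa N\rfloor$. By (\ref{chi}) there is a deterministic $\tilde\gamma\in[\gamma,\gamma+N^{-1/2}]$ at which the average of $\chi_{q,\tilde\gamma}$ over $q<P$ is at most $N^{-1/2}$. For $q<P$ and $y\ge\tilde\gamma$,
\[
|m_{P,y}|^2\ge|m_{q,\tilde\gamma}|^2+2\,m_{q,\tilde\gamma}\cdot(m_{P,y}-m_{q,\tilde\gamma}).
\]
The last inner product is the conditional expectation of $m_{q,\tilde\gamma}\cdot(B-m_{q,\tilde\gamma})$ given $\F_{P,y}$. By (\ref{mcm}), its second moment is at most $N^2\sqrt{3\chi_{q,\tilde\gamma}}$. Integrate over $y\in[\tilde\gamma,\gamma+\delta]$ and use (\ref{dg}). We find that the average over $q<P$ of $\E(D-M_{q,\tilde\gamma})_+$ tends to zero.

Now average (\ref{one}) over $\lfloor\kappa'N\rfloor\le q<P$ at $\tilde\gamma$. The functions $S^-$ and $\mathcal E$ are bounded, nondecreasing and uniformly continuous, so $M_{q,\tilde\gamma}$ may be replaced by $D$ in both lower bounds. This proves the second claim. The first follows from (\ref{dq}), since by (\ref{dg}) replacing $\tilde\gamma$ by $\gamma$ changes $\Psi$ by $o(1)$.
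\end{proof}

Let $i(M)=\frac12(M-1-\log M)$. For $\gamma\ge0$,
\begin{equation}\label{leg}
\tfrac12\log(1+\gamma)=\min_{0<M\le1}\big[i(M)+\gamma M/2\big],
\end{equation}
with the minimum at $M=1/(1+\gamma)$. Define
\[
\Psi^\pm(\kappa,\gamma)=\min_{0<M\le1}\big[i(M)+\gamma M/2+\kappa S^\pm(M)\big].
\]

\begin{lemma}\label{hopf}
For any entropy bounds, any sequence of pupils, and fixed $\kappa>0$, $\gamma\ge0$,
\[
\limsup_{N\to\infty}\E\big|\Psi(\kappa,\gamma)-\Psi^-(\kappa,\gamma)\big|\le\Psi^+(\kappa,\gamma)-\Psi^-(\kappa,\gamma).
\]
\end{lemma}

\begin{proof}
It is enough to show that $\E(\Psi^--\Psi)_+\to0$ and $\limsup\E\Psi\le\Psi^+$.

\emph{Lower bound.} Fix $\eta>0$. Choose $\Lambda>\gamma$ with $\kappa S^-(1/(1+\Lambda))\le\eta$. On the rectangle $[0,\kappa]\times[\gamma,\Lambda]$ consider the smooth function
\[
F(x,y)=-\frac1\beta\log\int_0^1e^{-\beta[i(M)+yM/2+xS^-(M)]}\,dM .
\]
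For large $\beta$ we have $\Psi^-\le F\le\Psi^-+\eta$ on the rectangle. The derivatives $\partial_xF$ and $2\partial_yF$ are the averages of $S^-(M)$ and of $M$ under the same probability measure. By concavity, $\partial_xF\le S^-(2\partial_yF)$. Hence on a fine enough grid of the rectangle, with steps $\delta_1,\delta_2$ independent of $N$,
\begin{equation}\label{sub}
\frac{F(x,y)-F(x-\delta_1,y)}{\delta_1}\le S^-\Big(2\,\frac{F(x,y+\delta_2)-F(x,y)}{\delta_2}\Big)+\frac\eta3 .
\end{equation}
The grid is finite. By Lemma \ref{upw}, with probability tending to one, at all grid points with $x>0$ and $y<\Lambda$,
\begin{equation}\label{super}
\frac{\Psi(x,y)-\Psi(x-\delta_1,y)}{\delta_1}\ge S^-\Big(2\,\frac{\Psi(x,y+\delta_2)-\Psi(x,y)}{\delta_2}\Big)-\frac\eta3 .
\end{equation}

Suppose that on this event $F-\Psi-\eta x$ has its maximum over the grid at such a point. Comparison with $(x,y+\delta_2)$ shows that the argument of $S^-$ in (\ref{super}) is at least that in (\ref{sub}). So the left side of (\ref{sub}) exceeds that of (\ref{super}) by at most $2\eta/3$. Comparison with $(x-\delta_1,y)$ shows that it exceeds it by at least $\eta$, a contradiction.

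The maximum therefore lies on $x=0$ or on $y=\Lambda$. On both sides $F\le\frac12\log(1+y)+2\eta$, by (\ref{leg}) and the choice of $\Lambda$. Also $\Psi\ge\Psi_0(y)=\frac12\log(1+y)+o(1)$. Thus
\[
\Psi(\kappa,\gamma)\ge\Psi^-(\kappa,\gamma)-(3+\kappa)\eta
\]
with probability tending to one. The bound $\Psi\ge\Psi_0(\gamma)$ and (\ref{init}) make $(\Psi^--\Psi)_+$ uniformly integrable. Since $\eta$ is arbitrary, $\E(\Psi^--\Psi)_+\to0$.

\emph{Upper bound.} Let $M_*>0$ attain the minimum in $\Psi^+(\kappa,\gamma)$. Choose a supporting line $S^+(M)\le c+rM/2$, with $r\ge0$ and equality at $M_*$. Put $\bar M_q(y)=1-\E|m_{q,y}|^2/N$. This function of $y$ is nonincreasing, takes values in $[0,1]$, and equals $2\partial_y\E\Psi_q(y)$. It differs from $\E M_{q,y}$ by $o(1)$, uniformly.

Let $P=\lfloor\kappa N\rfloor$ and $y_q=\gamma+x+r(P-q)/N$, with $0\le x\le N^{-1/2}$. The errors in (\ref{dg}) and (\ref{dq}) have mean zero, so
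\begin{align*}
N\,\E\big[\Psi_{q+1}(y_{q+1})-\Psi_q(y_q)\big]
&\le\E H_{q,y_{q+1}}-\frac r2\bar M_q(y_q)\\
&\le c+\frac r2\big[\bar M_q(y_{q+1})-\bar M_q(y_q)\big]+\rho_q(x),
\end{align*}
where $\rho_q(x)$ collects the errors from (\ref{one}) and from replacing $\E M$ by $\bar M$. Average over $x$. By monotonicity, the last bracket has average at most $rN^{-1/2}$. By (\ref{chi}), the average of $\rho_q$ tends to zero uniformly in $q$. Summing over $q<P$ and using (\ref{init}) and (\ref{leg}), we obtain
\begin{align*}
\limsup\E\Psi(\kappa,\gamma)&\le\tfrac12\log(1+\gamma+\kappa r)+\kappa c\\
&\le i(M_*)+(\gamma+\kappa r)M_*/2+\kappa c=\Psi^+(\kappa,\gamma).\qedhere
\end{align*}
\end{proof}

\subsection*{Long periods}

For large $L$ the choice of answers hardly affects the entropy of the error count.

\begin{lemma}\label{ent}
Let $\theta(M)=\arccos(1-M)$ and $x=L\theta(M)$. For each $\eta>0$ there is $C_\eta$, independent of $L$, such that
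\[
S^+(M)=\tfrac12\log\big(e(1+x)\big),\qquad S^-(M)=S^+(M)-\eta-\frac{C_\eta}{1+x}
\]
are entropy bounds.
\end{lemma}

\begin{proof}
Both functions are continuous, concave and increasing in $x$, and $\theta$ has the same properties in $M$. Given $h$, the count is a sum of independent Bernoulli variables. Its variance $V=\sum_lv(h_l/\sqrt M)$, taken as $0$ when $M=0$, does not depend on $s$. By (\ref{ab}), $\E V=x/2\pi$, and ${\rm Var}\,V\le\E V/4$.

An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. To see this, add an independent uniform variable on $[0,1]$ and compare with a Gaussian. Jensen's inequality then gives the bound $S^+$.

For the lower bound, the characteristic function of the count has modulus at most $e^{-2Vt^2/\pi^2}$ for $|t|\le\pi$. Fourier inversion, the central limit theorem and dominated convergence give
\[
\sup_j\big|\sqrt V\,p_j-\phi\big((j-\mu)/\sqrt V\big)\big|\to0\qquad(V\to\infty),
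\]
uniformly in the Bernoulli parameters. Here $p_j$ is the law of the count and $\mu$ its mean. In particular $\sqrt Vp_j\le1$ for large $V$, so all terms of
\[
\mathcal H-\tfrac12\log V=-\sum_jp_j\log(\sqrt Vp_j)
\]
are nonnegative. Keep those with $|j-\mu|\le R\sqrt V$, and let $V\to\infty$ and then $R\to\infty$. This gives $\mathcal H\ge\frac12\log(2\pi eV)-o(1)$, uniformly in $s$.

By Chebyshev's inequality, $V\ge(1-x^{-1/4})\E V$ except with probability $O(x^{-1/2})$. Since entropy is nonnegative, $\E\min_s\mathcal H\ge S^+-\eta$ for all $x$ above some $x_0(\eta)$. Choose $C_\eta$ so that $S^-\le0$ for $x\le x_0(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
All upper bounds, with $\limsup_{N\to\infty}$, follow from Theorem \ref{t1}. For (c) we use the reverse Fatou lemma in addition. It remains to prove the lower bounds.

(a) There is nothing to prove for $\kappa\ge2$. Let $\kappa<\hat\kappa<2$, and define
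\[
U(M)=i(M)+\frac{\hat\kappa}2\log\theta(M),\qquad
\Psi_\infty(\gamma)=\min_{0<M\le1}\big[U(M)+\gamma M/2\big].
\]
As $M\to0$ we have $\theta\sim\sqrt{2M}$, so
\[
U(M)=\frac{2-\hat\kappa}4\log\frac1M+O(1)\to+\infty .
\]
Further, $2MU'(M)=-\cos\theta+\hat\kappa\tan(\theta/2)/\theta$. Thus $U$ has a unique minimizer $\hat M$, whose angle solves (\ref{curve}) at $\hat\kappa$. In particular $\mathcal E(\hat M)=\eps_\infty(\hat\kappa)$.

Use the entropy bounds of Lemma \ref{ent}, and subtract the constant $\frac{\hat\kappa}2\log(eL)$ from $\Psi^\pm(\hat\kappa,\gamma)$. Inserting the minimizer of $\Psi_\infty(\gamma)$ shows that the upper limit of $\Psi^+$ as $L\to\infty$ is at most $\Psi_\infty(\gamma)$. The expression minimized in $\Psi^-$ is at least
\[
U(M)+\gamma M/2-\hat\kappa\eta-\frac{\hat\kappa C_\eta}{1+L\theta(M)} .
\]
The last term is bounded, and it vanishes uniformly away from $M=0$, where $U$ diverges. So the lower limit of $\Psi^-$ is at least $\Psi_\infty(\gamma)-\hat\kappa\eta$.

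Apply Lemma \ref{hopf} at $\gamma=0$ and at $\gamma=\delta$, and let $\eta\to0$. The quotient $D=2[\Psi(\hat\kappa,\delta)-\Psi(\hat\kappa,0)]/\delta$ then satisfies, uniformly over pupils,
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\E|D-D_\delta|=0,\qquad
D_\delta=2\,\frac{\Psi_\infty(\delta)-\Psi_\infty(0)}\delta .
\]
By Lemma \ref{upw}, $\liminf_{L\to\infty}\eps_L^{\rm opt}(\kappa L)\ge\mathcal E(D_\delta)$. If $M_\delta$ attains the minimum in $\Psi_\infty(\delta)$, then $D_\delta\ge M_\delta$, and $M_\delta\to\hat M$ as $\delta\to0$. Letting $\delta\to0$ and then $\hat\kappa\downarrow\kappa$ proves (a).

(b) A pupil with $L=1$ learns every correct answer, so it can simulate a pupil with any period. It is therefore enough to treat $L=1$. Let $w$ be a scalar Brownian motion, and for $Q=1-M$ put
\[
p_Q=\Phi(w_Q/\sqrt M),\qquad k_Q=\phi(w_Q/\sqrt M)/\sqrt M .
\]
Both are martingales on $[0,1)$, and $dp=k\,dw$. Let $S(M)$ be the expected binary entropy of $p_Q$. It\^o's formula gives
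\[
2S'(M)=\E\Big[\frac{k_Q^2}{p_Q}+\frac{k_Q^2}{1-p_Q}\Big]=\frac{G_1(Q)}M .
\]
The bracket is convex in $(k,p)$, so its mean is nondecreasing in $Q$. Hence $S$ is concave and increasing. It is continuous with $S(0)=0$, and $S^-=S^+=S$ are entropy bounds.

Apply Lemmas \ref{upw} and \ref{hopf} with $\kappa'=\alpha$ and $\kappa=\alpha+1$, and let $\delta\to0$ as in (a). We obtain $\eps_1^{\rm opt}(\alpha)\ge\mathcal E(M)$ for some minimizer $M$ of $i+(\alpha+1)S$. This minimizer is interior, because $i'(1)=0<S'(1)$. So $Q=1-M$ solves $Q=(\alpha+1)G_1(Q)$. The proof of Theorem \ref{t1}(ii) applies to every solution, and gives $\alpha\,\mathcal E(M)\to c_*$.

(c) For a given pattern of period $q+1$, the other patterns of that period are independent of it and of the teacher. They serve only as a random seed. The probability of a wrong answer is therefore at least the optimal expected error after $q$ periods. Sum over the periods, apply Fatou's lemma in $N$ and then in $L$, and use (a).
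\end{proof}

\section{Summary and Discussion}

For a perceptron teacher and independent Gaussian patterns, in the thermodynamic limit, we have shown the following.

\smallskip\noindent
a) The price of unspecific reinforcement is additive. The length of the period enters the bound (\ref{sample}) only through the delay $2L$. For $\alpha\gg L$, one error count per period is worth as much, to leading order, as all $L$ correct answers.

\smallskip\noindent
b) For long periods the optimal learning curve is (\ref{curve}). Vanishing error requires two reinforcement signals per weight, and two suffice.

\smallskip\noindent
c) In both regimes the optimum is attained by a deterministic association--reinforcement rule with replay. For long periods it minimizes the final error and the number of wrong answers at the same time.

\smallskip
The number two has a simple interpretation, visible in the function $U$. A pupil at a small angle $\theta$ from the teacher is unsure of about $L\theta$ answers. The count then fluctuates by about $\sqrt{L\theta}$ and has entropy $\frac12\log(L\theta)$ plus a constant. Halving $\theta$ takes one bit per weight, while each stored count supplies half a bit. The same factor $\frac12$ appears in the coin weighing bound of Erd\H os and R\'enyi \cite{er}.

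This count alone does not give the lower bound, which depends on the order of the limits. If $L\to\infty$ at fixed $N$, a pupil can answer with the sign of the $i$-th input throughout period $i$. It then reads off $B_i/|B|=\cos\pi e_i$, and $N$ signals suffice. Theorem \ref{t2} shows that no such use of the answers is possible when $N\to\infty$ is taken first.

The proof of Lemma \ref{se} is unchanged if the pupil always answers $+1$. The bounds on the generalization error in Theorem \ref{t1} therefore also hold for learning a homogeneous Gaussian halfspace from the label proportions of random bags of size $L$.

The rule is less elementary than that of \cite{ks}, since it stores all past periods and uses tuned coefficients. We have not determined the exact optimum at finite $L$ for $\alpha$ of order $L$, where the entropy of the count does depend on the answers. Binary or structured patterns, patterns which depend on earlier decisions, and multi-layer teachers are not covered by our proofs.

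\end{document}
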